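# Which birth-death processes in a random environment have a stationary distribution in closed form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider birth-death processes in a finite non-autonomous random environment. The same finite, irreducible scheme of transitions is allowed at every sufficiently high level, and the rates depend arbitrarily on the level. From the cycles of the scheme we read off two integers $w_+,w_-\ge1$. For ergodic processes with algebraically independent rates we prove that the stationary probabilities can be obtained from a linear recurrence of order $w_++w_--1$, but from no finite succession of arithmetic operations and linear recurrences of lower order. A formula in nested sums and products exists for all ergodic choices of the rates if and only if $w_+=w_-=1$, and then a single product suffices. Alternating birth-death processes are a maximal example.

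For the classical $M/M/c$ retrial queue with $c\ge3$ we show that the least order is $\lceil c/2\rceil$, except possibly for finitely many loads and, for each other load, a sequence of retrial rates tending to zero. Apart from these parameters, there is no formula in nested sums and products for $c\ge3$, and for $c\geq5$ there is none even if scalar continued fractions are admitted. Exceptions do occur: we exhibit a three-server queue with an elementary solution.

*MSC2020-classification*: 60J27 (Primary), 60K25, 60K37, 12H10 (Secondary)

## 1 Introduction

Birth-death processes owe much of their use in queueing, inventory and population models to one fact: whatever the rates are, the stationary distribution is an explicit product. If the process interacts with a finite environment, one obtains a level-dependent quasi-birth-death process, and the general tools are matrix algorithms [BT95].

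Explicit solutions have been found in two situations. In the first, the rates are tied together by special relations, see Economou [Eco05], Krenzler and Daduna [KD15], and Pang, Sarantsev and Suhov [PSS22]. In the second, the rates are free and the solution comes from the shape of the transition graph. This is the case for the retrial processes of Falin and Gómez-Corral [FGC00] and for Daduna's alternating birth-death processes [Dad20]. The latter have six arbitrary rate sequences and are not reversible, yet their stationary distribution is a product. Related sufficient conditions go back to Ramaswami and Latouche [RL86]. Comte and Grosof [CG25] study such graph-based product forms for general Markov chains, and characterize by cuts the simplest product relation between two states.

Our focus is on how far the second situation extends. A failure of the cut method does not by itself exclude a more complicated formula. We therefore measure a formula by the largest order of a linear recurrence which has to be solved in it. Nested sums and products have order one, and scalar continued fractions have order at most two. Theorem 2.2 determines the least possible order for every irreducible transition scheme with generic rates. It thereby identifies all such schemes which have a closed form for all ergodic rates.

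In a second step we treat a model whose rates are far from generic, the $M/M/c$ retrial queue investigated by Cohen [Coh57]. Explicit stationary probabilities are known for $c\le2$, see Jonin and Sedol [JS70] and Hanschke [Han87]. Phung-Duc, Masuyama, Kasahara and Takahashi [PMKT09] solved the cases $c=3,4$ by continued fractions. For general $c$ one uses extended or matrix continued fractions, see Pearce [Pea89]. Avram, Matei and Zhao [AMZ14] review this history as "the mystery of retrial queues with more than two servers" and connect it with an irregular singularity. We know of no earlier proof that simpler formulas are impossible. Theorem 5.1 shows that, outside a thin set of parameters, the limits of two and four servers cannot be improved.

The lower bounds rest on the Galois theory of difference equations [vdPS97]. That a large Galois group prevents a reduction to lower order is an established principle, see Singer [Sin85], Hendriks and Singer [HS99], and Bou KaedBey, van Hoeij and Tsui [BvHT24]. Galois methods have been applied to the time-dependent equations of special birth-death processes [ACM19] and to reflected Brownian motion [BEFHR21]. Our main task is to show that the group is large for every scheme. For this we perturb single rates of a periodic process and use its positive solutions. Rank-one perturbations were used for a similar purpose by Goldsheid [Gol95] for Schrödinger operators on a strip.

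**Structure of the paper.** In Section 2 we introduce the model, state the classification, prove its positive part and discuss examples. Section 3 provides the algebraic criterion. In Section 4 we verify it for generic rates, and in Section 5 for the retrial queue.

**Assumptions and conventions.** Intensity matrices are conservative. "Ergodic" means irreducible, non-exploding and positive recurrent. Measures are row vectors. Closed subsets of algebraic groups are Zariski closed.

## 2 Birth-death processes with a prescribed transition scheme

Let $E$ be a finite set of environment states. A *scheme* is a finite set $\mathcal T$ of triples $e=(i,j,g)\in E\times E\times\mathbb Z$ with $(j,g)\ne(i,0)$. We regard $e$ as an arc from $i$ to $j$ with *gain* $g$. Let $\Omega$ be the directed graph on $\mathbb Z\times E$ with edges $(n,i)\to(n+g,j)$ for $(i,j,g)\in\mathcal T$. We assume throughout that the scheme is irreducible, i.e. that $\Omega$ is strongly connected.

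A *process with scheme $\mathcal T$* is a Markov process $\mathbf Z$ on $\mathbb N_0\times E$ with finitely many transitions out of each state, such that at all sufficiently high levels $n$ the transitions are exactly
$$q(n,i;\,n+g,j)=q_e(n)>0,\qquad e=(i,j,g)\in\mathcal T .$$
The rates are *generic* if the numbers $q_e(n)$ are algebraically independent over $\mathbb Q$. This holds almost surely after any independent, continuously distributed perturbation of given rates.

For large $n$ a stationary distribution solves the global balance equations
$$x(n,i)\sum_{e=(i,j,g)}q_e(n)=\sum_{e=(j,i,g)}x(n-g,j)\,q_e(n-g),\qquad i\in E, \tag{2.1}$$
and the cut equation
$$\Phi_n(x):=\sum_{\operatorname{level}(a)<n\le \operatorname{level}(b)}\big(x(a)q(a,b)-x(b)q(b,a)\big)=0 . \tag{2.2}$$

Consider families of vertex-disjoint directed cycles, including loops, in the finite graph $(E,\mathcal T)$. Let $w_+$ be the largest and $-w_-$ the smallest total gain of such a family. Both are values of an assignment problem, and $w_\pm\ge1$ by irreducibility. Informally, they count the separate lanes on which $\mathbf Z$ can travel up, resp. down. We put
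$$r:=w_++w_--1 .$$

### 2.1 Closed forms

Let $\mathcal S$ be the ring of complex sequences, where sequences which agree for large $n$ are identified. The shift $(\sigma y)(n)=y(n+1)$ is an automorphism of $\mathcal S$.

**Definition 2.1.** For $k\ge1$ let $\mathcal L_k$ be the smallest subring of $\mathcal S$ which contains the constants and the rate sequences $q_e$, is stable under $\sigma^{\pm1}$, and has the following properties.

(i) If $y\in\mathcal L_k$ has finitely many zeros, then $1/y\in\mathcal L_k$.

(ii) If $y\in\mathcal S^j$ solves $\sigma^my=By+b$, where $j\le k$, $m\ge1$, $B\in GL_j(\mathcal L_k)$ and $b\in\mathcal L_k^j$, then $y\in\mathcal L_k^j$.

The *order* of a sequence is the least $k$ for which it lies in $\mathcal L_k$. A sequence of order one has a *closed form*.

The definition is modelled on the Liouvillian sequences of [HS99]. Closed forms include partial sums, partial products of nonzero terms, and tails of convergent series, nested to any finite depth and combined by arithmetic operations. Constants are unrestricted, so normalization and boundary values cost nothing.

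The ring $\mathcal L_2$ is also closed under forming continued fractions $f(n)=a(n)/(b(n)+f(n+1))$ with $a(n)\ne0$. Indeed, $f=\sigma y/y$ for a solution of $\sigma^2y+b\,\sigma y=ay$. Integrals with parameter $n$, and sums whose summand depends on $n$, are not admitted as separate operations.

### 2.2 Stationary distribution

**Theorem 2.2.** *Let $\mathbf Z$ be an ergodic process with scheme $\mathcal T$ and stationary distribution $\pi$.*

**(a)** *Let $w_+=w_-=1$ and $i_0\in E$. For arbitrary positive rates and sufficiently large $n_0$,*
$$\pi(n,i)=\pi(n_0,i_0)\,R_i(n)\prod_{k=n_0}^{n-1}R(k),\qquad n\ge n_0 .$$
*Here $R(n)$ and $R_i(n)$ are quotients of polynomials in the rates within a bounded distance of level $n$. The polynomials have nonnegative integer coefficients and depend only on $\mathcal T$ and $i_0$.*

**(b)** *If the rates are generic, then each sequence $\pi(\cdot,i)$, and also the level distribution $\sum_i\pi(\cdot,i)$, has order exactly $r=w_++w_--1$.*

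**(c)** *All ergodic processes with scheme $\mathcal T$ have stationary probabilities in closed form if and only if $w_+=w_-=1$.*

*Proof of (a) and (c).* Part (b) is proved in Section 4.

**(a)** Let $g_{ij}$ be the largest gain of an arc from $i$ to $j$. For $i=j$ the value $0$ is also admitted, and otherwise $g_{ij}=-\infty$ if there is no arc. Then $w_+$ is the maximal weight of a permutation of $E$. By Egerváry's duality theorem for the assignment problem [Sch03] there are integers $u_i,v_i$ with
$$g_{ij}\le u_i-v_j,\qquad \sum_i(u_i-v_i)=w_+=1 .$$
Since $g_{ii}\ge0$, we have $u_i=v_i$ except at one state $i_+$, where the difference is $1$. Hence the height $n+v_i$ can increase only by a jump from environment state $i_+$, and then by one. So the set of states of height at most $k$ can be left from a single state only. The symmetric statement follows from $w_-=1$.

We thus obtain disjoint sets $\Omega_n^-$ and $\Omega_n^+$, translates of $\Omega_0^\mp$, with these properties. They avoid the levels $n$ and $n+1$, they contain all sufficiently low, resp. high levels, and $\Omega_n^\pm$ can be left only from one state $a_n^\pm$.

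Let $W_n$ consist of $a_n^-$, $a_n^+$ and the states in neither set. Redirect every transition from $W_n$ into $\Omega^\pm_n$ to $a_n^\pm$. This gives an irreducible chain on the finite set $W_n$. For large $n$ the restriction of $\pi$ solves its balance equations: at $a_n^\pm$ they equate the flows into and out of $\Omega_n^\pm$, and elsewhere they are unchanged.

By the Markov chain tree theorem, $\pi(a)$ for $a\in W_n$ is proportional to the sum $t_n(a)$ of the rate products of all spanning trees directed towards $a$. Take
$$R(n)=\frac{t_n(n+1,i_0)}{t_n(n,i_0)},\qquad R_i(n)=\frac{t_n(n,i)}{t_n(n,i_0)} .$$

**(c)** By (a) and (b) it suffices to find one ergodic process with generic rates. Restrict $\Omega$ to $\mathbb N_0\times E$ and join all states below a sufficiently high level to one another. The resulting graph is strongly connected, and each edge can be undone by a path of bounded length. So the graph distance to a fixed state increases by at most a constant $C$ along an edge.

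At every other state, give one edge which decreases this distance a rate in $(M,M+1)$. Give all remaining edges rates in $(0,1)$. These rates can be chosen generic. They are bounded, and for large $M$ the distance has drift at most $-1$ outside the fixed state. Foster's criterion gives ergodicity. ∎

#### 2.2.1 Example: Alternating birth-death processes

The scheme of [Dad20] has $E=\{b,d\}$ and the arcs
$$(b,b,1),\quad(b,d,1),\quad(b,d,0),\quad(d,d,-1),\quad(d,b,-1),\quad(d,b,0).$$
Only arcs out of $b$ gain a level and only arcs out of $d$ lose one, so $w_+=w_-=1$. Any further arc on $\{b,d\}$ creates a cycle, or a pair of loops, whose total gain has modulus at least two. Thus the scheme is maximal: after adding any type of transition, the stationary distribution has no closed form for generic rates.

#### 2.2.2 Example: Markov-modulated queues

Suppose all gains lie in $\{-1,0,1\}$, and each of $m$ environment states carries a birth loop and a death loop. Then $w_\pm=m$ and $r=2m-1$. Already for $m=2$, scalar continued fractions do not suffice for generic rates.

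#### 2.2.3 Example: Multiserver retrial queues with general rates

Let $n$ be the orbit size and $i\in\{0,\dots,c\}$ the number of busy servers. For $i<c$ there are arrivals $(i,i+1,0)$, services $(i+1,i,0)$ and successful retrials $(i,i+1,-1)$. Blocked arrivals give the loop $(c,c,1)$.

The cycles with negative gain occupy two neighbouring states and have gain $-1$. Therefore $w_+=1$ and $w_-=r=\lceil c/2\rceil$. For $c\le2$ there is a product formula under every retrial policy with positive rates. For generic rates the order is $\lceil c/2\rceil$.

## 3 A criterion for the order

The results of this section are variants of known ones. We include proofs because Definition 2.1 allows division and coefficients constructed at earlier steps.

Let $K$ be an algebraically closed field of characteristic zero with an automorphism $\tau$. Let $G$ be the group of $K$-points of a linear algebraic group defined over $\mathbb Q$, and let $A\in G$. Put
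$$A_m:=\tau^{m-1}(A)\cdots\tau(A)A .$$
A closed set $V\subset G$ is *periodic* if $\tau^m(V)=A_mV$ for some $m\ge1$. Equivalently, $V$ is fixed by a power of the homeomorphism $g\mapsto A^{-1}\tau(g)$. Finite intersections and irreducible components of periodic sets are periodic. So minimal nonempty periodic sets exist and are irreducible.

The first lemma is a form of the torsor theorem of [vdPS97].

**Lemma 3.1.** *There is a closed subgroup $\Gamma=\Gamma_K(A)$ of $G$ such that $\Gamma V=V$ for every periodic $V$, and every minimal nonempty periodic set is a coset $\Gamma w$.*

*Proof.* The elements of $K$ with finite $\tau$-orbit form an algebraically closed field $K_0$. Let $W$ be minimal and $V$ periodic. The constructible set $D=W^{-1}V$ is fixed by a power of $\tau$. Its closure is therefore defined over $K_0$, and the $K_0$-points of $D$ are dense in $D$.

For such a point $g$, the set $Vg^{-1}$ is periodic and meets $W$. Minimality gives $Wg\subset V$. This is a closed condition on $g$, so $WW^{-1}V\subset V$.

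Taking $V=W$ shows that $\Gamma:=WW^{-1}$ equals $\{g:gW\subset W\}$. So $\Gamma$ is a closed subgroup, $W$ is a coset of it, and $\Gamma V=V$. The groups obtained from two minimal sets contain each other. ∎

For $r\ge2$ we call $A\in GL_r(K)$ *full over $K$* if, for its image in $PGL_r(K)$, the only nonempty periodic set is $PGL_r(K)$. This holds if $\Gamma_K(A)$ maps onto $PGL_r(K)$.

**Lemma 3.2.** *Let $K'\supset K$ be algebraically closed and let $\tau$ extend to an automorphism of $K'$. Suppose $K'$ is algebraic over $K(y)$, where $\tau y=By+b$ with $B\in GL_j(K)$, $b\in K^j$ and $j<r$. If $A$ is full over $K$, it is full over $K'$.*

*Proof.* Regard $\beta=(B,b)$ as an element of the affine group $H$ of $K^j$. Let $\Gamma\subset H\times PGL_r$ be the group of $(\beta,A)$ over $K$. A minimal periodic set is a coset, so its projection to $PGL_r$ is closed and periodic. Hence $\Gamma$ maps onto the simple group $PGL_r$, and $\Gamma\cap(1\times PGL_r)$ is either trivial or all of $1\times PGL_r$.

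Suppose it is trivial. Then the kernel of $\Gamma\to GL_j$ is an abelian normal subgroup, so its image in $PGL_r$ is trivial. Comparing dimensions gives $r^2-1\le j^2$, which is false. Thus $1\times PGL_r\subset\Gamma$.

Now let $V\subset PGL_r(K')$ be nonempty and periodic. Let $Z\subset K^j\times PGL_r(K)$ be the zero set of all regular functions over $K$ which vanish on $\{y\}\times V$. Since $\{y\}\times V$ is fixed by a power of $(\beta,A)^{-1}\tau$, so is $Z$. Hence $\{(h,g):(h(0),g)\in Z\}$ is periodic in $H\times PGL_r$. By Lemma 3.1, $Z=Z_0\times PGL_r$ for some $Z_0$. Consequently every regular function over $K$ which vanishes on $\{y\}\times V$ vanishes on $\{y\}\times PGL_r(K')$.

If $V$ were proper, a nonzero regular function with coefficients in $K'$ would vanish on it. Multiplying its conjugates over $K(y)$ and clearing denominators, we could take the coefficients in $K[y]$. This contradicts the previous paragraph. ∎

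**Proposition 3.3.** *Assume that the constants and the shifted rate sequences generate a subfield $F$ of $\mathcal S$. Let $r\ge2$ and $A\in GL_r(F)$, and suppose:*

**(H)** *No nonempty proper closed set $V\subset PGL_r(\bar F)$, defined over $F$, satisfies $\sigma^m(V)=A_mV$ for some $m\ge1$.*

*If $Y\in\mathcal S^r$ solves $\sigma Y=AY$, then every nonzero $F$-linear combination of the entries of $Y$ has order exactly $r$.*

In (H), $\sigma$ acts on the coefficients of the equations of $V$.

*Proof.* Since $F\subset\mathcal L_1$, the order is at most $r$. Suppose $0\ne uY\in\mathcal L_{r-1}$ for a row $u$ over $F$. Then $\sigma^k(uY)=u_kY$ with $u_0=u$ and $u_{k+1}=\sigma(u_k)A$. The common kernel $U$ of the $u_k$ is a proper subspace with $\sigma U=AU$. If $U\ne0$, the set of matrices with first column in $U$ violates (H). So the $u_k$ span all rows, and all entries of $Y$ lie in $\mathcal L_{r-1}$.

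Hence they lie in the last ring $R$ of a finite chain $F=R_0\subset\dots\subset R_t=R$ of $\sigma^{\pm1}$-stable subrings of $\mathcal S$, with steps of two types. A step of type (i) inverts all shifts of one element. A step of type (ii) adjoins the entries of $y,\sigma y,\dots,\sigma^{m-1}y$, where $y$ solves a system of dimension less than $r$ over the preceding ring.

So $R$ is Noetherian and reduced. Its finitely many minimal primes are permuted by $\sigma$ and have intersection zero. Choose one, $\mathfrak p$, with $Y\not\equiv0$ modulo $\mathfrak p$. Choose a common multiple $M$ of the step sizes $m$ with $\sigma^M\mathfrak p=\mathfrak p$. Extend $\sigma^M$ to an automorphism $\tau$ of the algebraic closure $K'$ of the fraction field of $R/\mathfrak p$.

With respect to $\tau$, the matrix $A_M$ is full over $\bar F\subset K'$. Otherwise the union of the finitely many conjugates over $F$ of a nonempty proper periodic set would violate (H). Steps of type (i) do not change the generated field. Each vector $\sigma^ly$ from a step of type (ii) satisfies an equation as in Lemma 3.2. Adjoining these vectors one at a time, we see that $A_M$ is full over $K'$.

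But $Y$ is a nonzero vector over $K'$ with $\tau Y=A_MY$. The matrices whose first column is proportional to $Y$ then form a nonempty proper periodic set, a contradiction. ∎

We shall recognize the group by a classical fact, cf. [Kat90, Chapter 1].

**Lemma 3.4.** *In characteristic zero, a Lie algebra $\mathfrak g\subset\mathfrak{gl}_r$ which acts irreducibly and contains a matrix of rank one and nonzero trace equals $\mathfrak{gl}_r$.*

*Proof.* In a suitable basis $\mathfrak g$ contains the matrix unit $E_{11}$. The eigenspaces of $\operatorname{ad}E_{11}$ split $\mathfrak g$ into block diagonal matrices, matrices $ue_1^{\mathsf T}$ and matrices $e_1u^{\mathsf T}$, where $u_1=0$. The span of $e_1$ and of all $u$ with $ue_1^{\mathsf T}\in\mathfrak g$ is invariant under each of the three parts; for the first part take commutators. So $\mathfrak g$ contains all $E_{k1}$. By transposition it contains all $E_{1k}$, and these matrices generate $\mathfrak{gl}_r$. ∎

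## 4 The process with generic rates

We now prove Theorem 2.2(b), so the rates of $\mathbf Z$ are generic.

A nonzero complex polynomial in the rates of finitely many consecutive levels vanishes at only finitely many translates. Otherwise there would be arbitrarily many disjoint blocks of rates, each algebraically dependent over the field generated by the coefficients. This contradicts genericity, because that field has finite transcendence degree over $\mathbb Q$. So the field $F$ of Proposition 3.3 exists. It is the field of rational functions in the independent variables $\sigma^kq_e$.

We shall also evaluate elements of $F$ at other positive rates $(q_e(n))_{n\in\mathbb Z}$ on the two-sided graph $\Omega$, whose intensity matrix we denote by $Q$. Given a nonzero polynomial $\Delta$ in the variables, such rates are *admissible* if no translate of $\Delta$ vanishes at them.

By strong connectivity, the restriction of $Q$ to a finite set is invertible. Hence, for any positive rates,
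$$\text{(2.1) has no nonzero solution with finite support.}\tag{4.1}$$

### 4.1 Reduction to a first-order system

Let $\mathcal D=F[\sigma,\sigma^{-1}]$ be the ring of difference operators.

**Lemma 4.1.** *There are $r'\ge0$, a matrix $A\in GL_{r'}(F)$, a matrix $\mathcal P$ over $\mathcal D$ and a matrix $C$ over $F$ with the following property. The map $x\mapsto Y_x:=\mathcal Px$ is a bijection from the solutions of (2.1)–(2.2) onto those of $\sigma Y=AY$, with inverse $Y\mapsto CY$. This holds in $\mathcal S$. For a suitable $\Delta$ it also holds on all of $\mathbb Z$ for all admissible rates.*

*Proof.* Here we regard $x$ as a column of $|E|$ sequences. Write (2.1) as $\mathcal Bx=0$ with a square matrix $\mathcal B$ over $\mathcal D$.

No nonzero column over $\mathcal D$ is annihilated by $\mathcal B$. Applied to the indicator of a single high level, such a column would contradict (4.1). The Euclidean algorithm in $\mathcal D$ therefore transforms $\mathcal B$, by invertible column operations, into a triangular matrix with nonzero diagonal entries. So the left $\mathcal D$-module with generators $x_i$ and relations (2.1) has finite dimension over $F$. The same holds for its quotient by (2.2).

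Choose an $F$-basis $Y=\mathcal Px$ of this quotient. Then $x=CY$ and $\sigma Y=AY$, and $A$ is invertible because $\sigma$ is. We now have two presentations of one module, and their equivalence is expressed by finitely many matrix identities over $\mathcal D$. Let $\Delta$ be a common denominator of their coefficients and of $A^{\pm1}$. The identities remain true for admissible rates. ∎

### 4.2 Periodic rates

Let the rates on $\Omega$ have period $p$, and put $(Tx)(n,i)=x(n-p,i)$. The finitely supported complex measures form a free module $\mathcal F$ over $\mathbb C[z^{\pm1}]$, where $z$ acts as $T$. The point masses $\delta_a$ at the levels $0,\dots,p-1$ are a basis. Let $Q(z)$ be the matrix of $f\mapsto fQ$ in this basis, and put $P(z)=\det(-Q(z))$.

**Lemma 4.2.** *We have $P(z)=P_+z^{w_+}+\dots+P_-z^{-w_-}$. As polynomials in the periodic rates, $P_+$, $P_-$ and $P'(1)$ are nonzero, and $P_+/P_-$ is not constant.*

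*Proof.* Let $\Omega_p$ be the graph $\Omega$ with levels taken modulo $p$. Expanding the determinant linearly in each row gives the formula of Forman [For93],
$$P(z)=\sum_\varphi q^\varphi\prod_{\gamma\text{ cycle of }\varphi}\big(1-z^{\operatorname{gain}(\gamma)/p}\big).$$
Here $\varphi$ selects one outgoing edge at each vertex of $\Omega_p$, and $q^\varphi$ is the product of the selected rates. The monomials $q^\varphi$ are distinct.

The largest total gain of disjoint cycles in $\Omega_p$ is $pw_+$. Indeed, a family in $E$ lifts to a family with $p$ times its gain. Conversely, complete a family in $\Omega_p$ by idle loops of gain zero and project it to $E$. Every state then has $p$ incoming and $p$ outgoing arcs. By König's theorem on regular bipartite multigraphs [Sch03], these arcs split into $p$ permutations of $E$, each of gain at most $w_+$. Likewise the smallest total gain is $-pw_-$. This bounds the exponents of $P$.

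Every nonempty family of disjoint cycles is the set of all cycles of some $\varphi$: direct the other vertices along shortest paths to the family. Apply this to a family of total gain $pw_+$ whose cycles all have positive gain. We get a monomial which occurs in $P_+$ but not in $P_-$. By symmetry some monomial occurs in $P_-$ but not in $P_+$. Finally, a single cycle of nonzero gain gives a monomial of $P'(1)$. ∎

Call $p$-periodic positive rates *good* if they are admissible, and $P_+$, $P_-$, $P'(1)$ and the gradient of $P_+/P_-$ do not vanish at them. This is an open condition. Good rates exist whenever $p$ exceeds the range of levels occurring in $\Delta$. Fix such rates.

Let $\mathcal X=\{x:xQ=0\}$ and $\mathcal H=\{h:Qh=0\}$, on $\Omega$ and without growth conditions. The matrix $Q(z)$ is invertible over $\mathbb C((z))$ and over $\mathbb C((z^{-1}))$. So for $f\in\mathcal F$ the equation $xQ=f$ has a unique solution $f^+$ which vanishes at low levels, and a unique solution $f^-$ which vanishes at high levels. Put
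$$\Psi f=f^+-f^-\in\mathcal X .$$
The kernel of $\Psi$ is $\mathcal FQ$. The map is onto, since $x=\Psi\big((x1_{\{n\ge0\}})Q\big)$ for $x\in\mathcal X$.

Thus $\mathcal X\cong\mathcal F/\mathcal FQ$. By the Smith normal form, $\dim\mathcal X=w_++w_-$, and the characteristic polynomial of $T$ on $\mathcal X$ is $z^{w_-}P(z)/P_+$. The dual space of $\mathcal X$ is $\mathcal H$, with the pairing
$$\langle\Psi f,h\rangle=\sum_af(a)h(a).$$

For $x\in\mathcal X$ the flow $\Phi_n(x)$ does not depend on $n$ and equals $-\langle x,1\rangle$. So the solutions of (2.1)–(2.2) form the hyperplane $\mathcal X_0=1^\perp$. It follows that $r'=r$ in Lemma 4.1. Since $T$ acts trivially on $\mathcal X/\mathcal X_0$, we also get
$$\prod_{n=0}^{p-1}\det A(n)=\det\big(T^{-1}|_{\mathcal X_0}\big)=\pm P_+/P_- . \tag{4.2}$$

### 4.3 Changing a single rate

For an edge $a\to b$ of $\Omega$ define $N_{ab}x=x(a)\,\Psi(\delta_a-\delta_b)$. This operator has rank at most one, and
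$$\langle N_{ab}x,h\rangle=x(a)\big(h(a)-h(b)\big). \tag{4.3}$$
In particular its range lies in $\mathcal X_0$. We regard it as an operator on $\mathcal X_0$.

Add a small real number $t$ to the single rate $q(a,b)$. The new rates are admissible, and we mark their objects by a tilde. With $f=\delta_a-\delta_b$, the new balance equations read $\tilde xQ=t\,\tilde x(a)f$. For $x\in\mathcal X_0$ they are solved by
$$\tilde x=x+t'x(a)f^+,\qquad t'=\frac{t}{1-tf^+(a)} .$$
This solution equals $x$ at low levels, so its flow is zero. At high levels it equals $x+t'N_{ab}x$. For sufficiently low $n_-$ and sufficiently high $n_+$, Lemma 4.1 therefore gives
$$\tilde A(n_+-1)\cdots\tilde A(n_-)\,Y_x(n_-)=Y_{x+t'N_{ab}x}(n_+). \tag{4.4}$$

**Lemma 4.3.** *Some $N_{ab}$ has nonzero trace.*

*Proof.* Take determinants in (4.4) and differentiate at $t=0$:
$$\operatorname{tr}N_{ab}=\sum_{n\in\mathbb Z}\frac{\partial\log\det A(n)}{\partial q(a,b)} .$$
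The sum is finite. By periodicity it equals the logarithmic derivative of (4.2) when $q(a,b)$ and its translates by multiples of $p$ vary together. For good rates one of these derivatives is nonzero. ∎

The next lemma is the point where positivity of the rates is decisive.

**Lemma 4.4.** *Let $U\subset\mathcal X_0$ be a subspace which is invariant under all $N_{ab}$ and under $T^k$ for some $k\ge1$. Then $U=0$ or $U=\mathcal X_0$.*

*Proof.* For $z>0$ the matrix $Q(z)$ is irreducible with nonnegative off-diagonal entries. Its Perron–Frobenius eigenvalue $\Lambda(z)$ is analytic. We have $\Lambda(1)=0$, and $\Lambda'(1)\ne0$ because $P'(1)\ne0$. Since there are cycles with gains of both signs, $\Lambda(z)\to\infty$ as $z\to0$ and as $z\to\infty$. Hence $\Lambda(z_*)=0$ for some positive $z_*\ne1$.

The positive null vectors of $Q(z_*)$ extend to strictly positive $x_*\in\mathcal X$ and $h_*\in\mathcal H$ with
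$$Tx_*=z_*x_*,\qquad h_*(n+p,i)=z_*h_*(n,i).$$
In particular $\langle Tx,h_*\rangle=z_*\langle x,h_*\rangle$ for all $x\in\mathcal X$.

The eigenspace of $T^k$ for $z_*^k$ is spanned by $x_*$. To see this, let $x$ be a real eigenvector. Then $x/x_*$ is periodic, so $x-\min(x/x_*)\,x_*$ is a nonnegative solution of (2.1) with a zero. By strong connectivity it vanishes.

By (4.3) and the invariance of $U$,
$$x(a)\big(h(a)-h(b)\big)=0\qquad\text{for all }x\in U,\ h\in U^\perp\text{ and all edges }a\to b. \tag{4.5}$$

**Case 1.** $h_*\notin U^\perp$. Then $z_*^k$ is an eigenvalue of $T^k$ on $U$, so $x_*\in U$. By (4.5) every $h\in U^\perp$ is constant. Thus $U=\mathcal X_0$.

**Case 2.** $h_*\in U^\perp$. Let $x\in U$, and let $W$ be the set on which $h_*$ takes a given value. It is finite because $z_*\ne1$. By (4.5), no edge which enters or leaves $W$ carries a nonzero flow $x(a)q(a,b)$. So $x1_W$ solves (2.1), and it vanishes by (4.1). Thus $U=0$. ∎

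*Proof of Theorem 2.2(b).* For $r=1$ part (a) applies, so let $r\ge2$. The sequences in question are positive, and they are $F$-linear combinations of the entries of $Y_\pi$. By Proposition 3.3 it suffices to verify (H).

Suppose that $V$ and $m$ violate (H). Evaluating equations of $V$ at level $n$ of admissible rates gives closed sets $V_n\subset PGL_r(\mathbb C)$, which depend only on the rates near level $n$. We enlarge $\Delta$ so that, for all admissible rates, these sets are defined, nonempty and proper, and
$$V_{n+m}=A(n+m-1)\cdots A(n)\,V_n . \tag{4.6}$$
This is possible because each property holds on a Zariski open set of finitely many rates. For nonemptiness this is Chevalley's theorem, and (4.6) amounts to finitely many identities between generators of two ideals.

Now choose good rates whose period is a multiple of $m$. Let $\mathcal V$ be the set of bases $(x_1,\dots,x_r)$ of $\mathcal X_0$ for which the matrix $(Y_{x_1}(n),\dots,Y_{x_r}(n))$ lies in $V_n$ for one $n\in m\mathbb Z$, equivalently for all. This is a nonempty proper closed set of bases. Hence
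$$G=\{g\in GL(\mathcal X_0):g\mathcal V\subset\mathcal V\}$$
is a proper closed subgroup. Let $\mathfrak g$ be its Lie algebra.

By periodicity $T\in G$, so some power $T^k$ lies in the identity component of $G$. Next take $n_\pm\in m\mathbb Z$ in (4.4), so far away that $\tilde V_{n_\pm}=V_{n_\pm}$. Then (4.6) for the changed rates shows that $I+t'N_{ab}\in G$ for all small $t'$. Thus all $N_{ab}$ lie in $\mathfrak g$.

A $\mathfrak g$-invariant subspace is invariant under the identity component, and hence under $T^k$. So $\mathfrak g$ is irreducible by Lemma 4.4. Lemmas 4.3 and 3.4 give $\mathfrak g=\mathfrak{gl}(\mathcal X_0)$. This contradicts the fact that $G$ is proper. ∎

## 5 The $M/M/c$ retrial queue with classical retrial policy

In the scheme of Section 2.2.3, let customers arrive with rate $\lambda$, let each server work with rate $\mu$, and let each customer in the orbit retry with rate $\nu>0$. We scale time so that $\mu=1$. The queue is ergodic for $\lambda<c$ [FT97]. Now $F=\mathbb C(s)$ with $s=n\nu$ and $\sigma s=s+\nu$. Single rates can no longer be varied, and we use the behaviour at $s=\infty$ instead.

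**Theorem 5.1.** *Let $c\ge3$. For all but finitely many $\lambda\in(0,c)$ there is a set $N_\lambda\subset(0,\infty)$, with only finitely many points in each interval $[\varepsilon,\infty)$, $\varepsilon>0$, such that the following holds. For $\nu\notin N_\lambda$, each sequence $\pi(\cdot,i)$ and the distribution of the orbit size have order exactly $r=\lceil c/2\rceil$.*

*For these parameters there is no closed form. If $c\ge5$, there is no formula even when scalar continued fractions are admitted as in Section 2.1.*

### 5.1 The scalar recurrence

The reduction to one recurrence is classical, cf. [Pea89] and [PMKT09]. Put $y_i(n)=i!\,n!\,\nu^n\pi(n,i)$. The factor and its inverse have closed forms, so orders are unchanged. The balance equations for $i<c$ give $y_i=P_iy_0$, with the operators
$$P_0=1,\qquad P_{i+1}=(s+\lambda+i)P_i-i(\lambda+\sigma)P_{i-1}. \tag{5.1}$$
The cut equation $\lambda\pi(n,c)=(n+1)\nu\sum_{i<c}\pi(n+1,i)$ becomes $Ly_0=0$, where
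$$L=\sigma\sum_{i<c}\frac{(c-1)!}{i!}P_i-\frac\lambda cP_c=\sum_{k}\ell_k(s)\sigma^k .$$

Give $s^j\sigma^k$ the weight $j+2k$. Call a quantity *affine* if it is a real affine function of $(\lambda,\nu)$. Induction in (5.1) shows that $P_i$ has weight $i$, and that its coefficients of weight $i-1$ are affine. Its part of weight $i$ is $H_i(s,\sigma)$, where
$$H_{i+1}(s,w)=sH_i-iwH_{i-1},\qquad\text{so that}\quad H_i(s,w)=w^{i/2}He_i(s/\sqrt w)$$
with the Hermite polynomials $He_i$.

Thus $L$ has weight $c+1$ and top part $H_{c-1}(s,\sigma)\sigma$, and its coefficients of weight $c$ are affine. Its degree in $\sigma$ is $r=\lceil c/2\rceil$, and
$$\ell_k(s)=h_ks^{c+1-2k}+h_k's^{c-2k}+\cdots,\qquad1\le k\le r .$$
The $h_k$ are nonzero constants with $h_1=1$, and the $h_k'$ are affine. The polynomial $\sum_kh_kw^{k-1}=H_{c-1}(1,w)$ has distinct positive roots $\alpha_1,\dots,\alpha_{r-1}$, the inverse squares of the positive zeros of $He_{c-1}$. For odd $c$ the coefficient $\ell_r$ is constant. For even $c$ it equals $h_r(s+\gamma)$ with $\gamma$ affine.

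Omitting $\sigma$ in (5.1) gives
$$\ell_0=-\frac\lambda c\,C_c(s),\qquad C_c(s)=\sum_{j=0}^c\binom cj\lambda^j(s)_{c-j}=\prod_{l=0}^{c-1}\big(s+\xi_l(\lambda)\big),$$
where $(s)_j=s(s+1)\cdots(s+j-1)$. For $\lambda>0$ the zeros are real and simple, by the three-term recurrence. We number them so that $\xi_0<\dots<\xi_{c-1}$. Then $\xi_l(0)=l$, and the $\xi_l$ are analytic on $[0,\infty)$.

**Lemma 5.2.** *If $I$ is a nonempty proper subset of $\{0,\dots,c-1\}$, then $\sum_{l\in I}\xi_l$ is not an affine function of $\lambda$.*

*Proof.* The sum of all $\xi_l$ is $c\lambda+\binom c2$. Passing to the complement, we may assume $c-1\notin I$. From $C_c=(s)_c+c\lambda(s)_{c-1}+O(\lambda^2)$ we get $\xi_l'(0)=0$ for $l\le c-2$. So an affine sum would be constant. But $\lambda^{-c}C_c(\lambda t)\to(1+t)^c$ as $\lambda\to\infty$, so every $\xi_l$ tends to infinity. ∎

**Lemma 5.3.** *The equation $\sum_k\ell_k\,a\,\sigma(a)\cdots\sigma^{k-1}(a)=0$ has solutions in $\mathbb C((s^{-1}))$ of the form*
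$$a_0=\frac\lambda c\,s\Big(1+\frac{\beta_0}s+\cdots\Big),\qquad a_j=\alpha_js^2\Big(1+\frac{\beta_j}s+\cdots\Big),\quad 1\le j<r,$$
*where all $\beta_j$ are affine.*

*Proof.* The leading terms cancel. Each further coefficient is determined by a linear equation in which it has the factor $\lambda/c$ for $j=0$, and the factor $\sum_kkh_k\alpha_j^k$ for $j\ge1$. The latter is nonzero because $\alpha_j$ is a simple root. The first of these equations are
$$\beta_0+h_1'+h_2\frac\lambda c=c\lambda+\binom c2,\qquad
\sum_{k=1}^r\alpha_j^k\big(kh_k\beta_j+k(k-1)h_k\nu+h_k'\big)=\frac\lambda c .$$
They show that the $\beta_j$ are affine. ∎

### 5.2 Proof of Theorem 5.1

Write $Ly_0=0$ as $\sigma Y=AY$, with $Y=(y_0,\sigma y_0,\dots,\sigma^{r-1}y_0)^{\mathsf T}$ and the companion matrix $A$. Every $y_i$ is an $F$-linear combination of the entries of $Y$.

Let $\hat K$ be the field of Puiseux series in $s^{-1}$, with the natural action of $\sigma$. Let $K$ be the algebraic closure of $F$ in $\hat K$, and put $\Gamma=\Gamma_K(A)\subset GL_r(K)$. By Proposition 3.3 it suffices to show that $\Gamma$ maps onto $PGL_r(K)$.

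**Step 1: Diagonal elements of the group.** The columns $v_j=(1,a_j,a_j\sigma(a_j),\dots)^{\mathsf T}$ satisfy $Av_j=a_j\sigma(v_j)$. They form an invertible matrix $M$. Indeed, after dividing row $l=0,\dots,r-1$ by $s^{2l}$, the constant term is the Vandermonde matrix of $0,\alpha_1,\dots,\alpha_{r-1}$.

Let $\mathbb T$ be the group of invertible diagonal matrices over $\hat K$, and put $D=\operatorname{diag}(a_j)$. We have $A^{-1}\sigma(Mt)=MD^{-1}\sigma(t)$, so $M\mathbb T$ is periodic. By Lemma 3.1 it contains a periodic set $M\mathbb T_0t_0$, where $\mathbb T_0\subset\mathbb T$ is the closed subgroup with $M\mathbb T_0M^{-1}=\Gamma_{\hat K}(A)$. A minimal periodic set over $K$ remains periodic over $\hat K$. Therefore
$$M\mathbb T_0M^{-1}\subset\Gamma(\hat K).$$

Suppose a character $\chi(t)=\prod_jt_j^{k_j}$ of $\mathbb T$ is trivial on $\mathbb T_0$. Periodicity gives $\chi(D_m)=\sigma^m(f)/f$ for some $m$, where $f$ is the value of $\chi$ on the coset $\mathbb T_0t_0$. The right side has leading term $1$. Hence $k_0+2\sum_{j\ge1}k_j=0$. Since the $\alpha_j$ are distinct and positive, it also follows that $\chi$ is not the quotient of two different coordinates.

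A closed subgroup of $\mathbb T$ is the common kernel of the characters which are trivial on it. So $\mathbb T_0$ contains all matrices $\operatorname{diag}(t,t^2,\dots,t^2)$. Moreover it acts on the lines $\hat Kv_j$ by distinct characters.

After adding the scalars, the Lie algebra of $\Gamma(\hat K)$ therefore contains a projection of rank one. If $\Gamma$ is irreducible on $K^r$, it remains irreducible over $\hat K$, and Lemma 3.4 finishes the proof. It remains to locate the parameters for which $\Gamma$ is reducible.

**Step 2: Invariant subspaces are rational.** Let $U\subset K^r$ be $\Gamma$-invariant, of dimension $k$ with $0<k<r$. By Step 1 it is spanned over $\hat K$ by the $v_j$ with $j$ in some set $J$. Hence $AU=\sigma U$.

The ratios of the Plücker coordinates of $U$ thus generate a finite extension of $\mathbb C(s)$ which is stable under $\sigma$. Its finite set of branch points in $\mathbb C$ is invariant under translation by $\nu$, and so it is empty. The extension is therefore trivial.

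We can now choose a Plücker vector $\omega$ of $U$ whose entries are polynomials without a common factor. Then
$$(\wedge^kA)\,\omega=\rho\,\sigma(\omega)\qquad\text{for some nonzero }\rho\in\mathbb C(s).$$
Only one row of $A$, and only one row of $A^{-1}$, contains denominators. So $\ell_r\wedge^kA$ and $\ell_0\wedge^kA^{-1}$ have polynomial entries. It follows that $\ell_r\rho$ and $\ell_0/\rho$ are polynomials. Hence
$$\rho=\text{const}\cdot(s+\gamma)^{-\epsilon}\prod_{l\in I}(s+\xi_l) \tag{5.2}$$
for some $I\subset\{0,\dots,c-1\}$ and $\epsilon\in\{0,1\}$, where $\epsilon=0$ if $c$ is odd.

**Step 3: Comparison at infinity.** We have $\omega=f\bigwedge_{j\in J}v_j$ with a Laurent series $f$ in $s^{-1}$, of some degree $m\in\mathbb Z$. So
$$\rho=\frac f{\sigma(f)}\prod_{j\in J}a_j=\Big(1-\frac{m\nu}s+\cdots\Big)\prod_{j\in J}a_j . \tag{5.3}$$
Comparing degrees in (5.2) and (5.3) gives $1\le|I|\le\epsilon+2(r-1)\le c-1$. Comparing the next coefficients gives
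$$\sum_{l\in I}\xi_l(\lambda)-\epsilon\gamma-\sum_{j\in J}\beta_j\ \in\ \nu\mathbb Z . \tag{5.4}$$

The left side has the form $\Theta(\lambda)+\kappa\nu$ with a real constant $\kappa$. By Lemma 5.2 the analytic function $\Theta$ is not identically zero, so it has finitely many zeros in $[0,c]$. There are finitely many triples $(I,J,\epsilon)$, and we exclude the zeros of all the corresponding functions $\Theta$.

For any other $\lambda$, condition (5.4) forces $\nu=\Theta(\lambda)/(m'-\kappa)$ for some integer $m'\ne\kappa$. Let $N_\lambda$ be the set of positive numbers of this form, over all triples. It has finitely many points in each interval $[\varepsilon,\infty)$, and $\Gamma$ is irreducible for $\nu\notin N_\lambda$. ∎

#### 5.2.1 Example: Three servers

For $c=3$ we have $3L=-3\sigma^2+b(s)\sigma-\lambda C_3(s)$, where
$$b(s)=3(s+\nu)^2+9(\lambda+1)(s+\nu)+6\lambda^2+8\lambda+6-\lambda\nu .$$
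Here $\beta_0=\lambda/3-2\nu$ and $\beta_1=8\lambda/3+3$. So (5.4) requires $\xi_l\in\lambda/3+\nu\mathbb Z$ for some $l$. For $\lambda=1$ the polynomial $C_3=s^3+6s^2+8s+1$ has no rational zero. Hence the $M/M/3$ retrial queue with $\lambda=\mu$ and any rational $\nu/\mu$ has no closed form.

The exceptions in Theorem 5.1 cannot be omitted altogether. Take $\lambda:\mu:\nu=15:28:2$, so that $\lambda=15/28$ and $\nu=1/14$. With $v=28s=2n$,
$$28^3\,C_3=(v+1)(v^2+128v+3375),\qquad 28^2\,b=3v^2+399v+10170 .$$
Let $y(n+1)=5(v+1)\,y(n)/28^2$. The equation $Ly=0$ then reduces to the identity
$$15(v+3)+3(v^2+128v+3375)=3v^2+399v+10170,$$
so it holds for all $n\ge0$. Through (5.1) we obtain a solution of the balance equations for $i<3$ and of all cut equations, and hence of all balance equations. It decays geometrically, so it is a multiple of $\pi$. For this queue,
$$\pi(n,0)=\pi(0,0)\binom{2n}{n}\Big(\frac5{112}\Big)^n,\qquad n\ge0 .$$

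**Remark 5.4.** Condition (5.4) is necessary for the order to drop below $\lceil c/2\rceil$. We do not claim that it is sufficient, and we have not determined all exceptional parameters.

## References

[ACM19] P. B. Acosta-Humánez, J. A. Capitán, J. J. Morales-Ruiz. Integrability of stochastic birth-death processes via differential Galois theory. arXiv:1901.06266.

[AMZ14] F. Avram, D. Matei, Y. Q. Zhao. On multiserver retrial queues: history, Okubo-type hypergeometric systems and matrix continued-fractions. arXiv:1403.1982.

[BEFHR21] M. Bousquet-Mélou, A. Elvey Price, S. Franceschi, C. Hardouin, K. Raschel. On the stationary distribution of reflected Brownian motion in a wedge: differential properties. arXiv:2101.01562.

[BT95] L. Bright, P. G. Taylor. Calculating the equilibrium distribution in level dependent quasi-birth-and-death processes. *Stochastic Models* 11, 1995.

[BvHT24] H. Bou KaedBey, M. van Hoeij, M. C. Tsui. Solving order 3 difference equations. arXiv:2402.03868.

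[CG25] C. Comte, I. Grosof. Graph-based product form. arXiv:2502.13890.

[Coh57] J. W. Cohen. Basic problems of telephone traffic theory and the influence of repeated calls. *Philips Telecommunication Review* 18, 1957.

[Dad20] H. Daduna. Alternating birth-death processes. arXiv:2004.08816.

[Eco05] A. Economou. Generalized product-form stationary distributions for Markov chains in random environments with queueing applications. *Adv. Appl. Probab.* 37, 2005.

[FGC00] G. I. Falin, A. Gómez-Corral. On a bivariate Markov process arising in the theory of single-server retrial queues. *Statistica Neerlandica* 54, 2000.

[For93] R. Forman. Determinants of Laplacians on graphs. *Topology* 32, 1993.

[FT97] G. I. Falin, J. G. C. Templeton. *Retrial Queues*. Chapman & Hall, 1997.

[Gol95] I. Ya. Goldsheid. Zariski closure of subgroups of the symplectic group and Lyapunov exponents of the Schrödinger operator on the strip. *Comm. Math. Phys.* 174, 1995.

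[Han87] T. Hanschke. Explicit formulas for the characteristics of the M/M/2/2 queue with repeated attempts. *J. Appl. Probab.* 24, 1987.

[HS99] P. A. Hendriks, M. F. Singer. Solving difference equations in finite terms. *J. Symbolic Comput.* 27, 1999.

[JS70] G. L. Jonin, J. J. Sedol. Telephone systems with repeated calls. *Proc. 6th International Teletraffic Congress*, Munich, 1970.

[Kat90] N. M. Katz. *Exponential Sums and Differential Equations*. Princeton University Press, 1990.

[KD15] R. Krenzler, H. Daduna. Loss systems in a random environment: steady state analysis. *Queueing Systems* 80, 2015.

[Pea89] C. E. M. Pearce. Extended continued fractions, recurrence relations and two-dimensional Markov processes. *Adv. Appl. Probab.* 21, 1989.

[PMKT09] T. Phung-Duc, H. Masuyama, S. Kasahara, Y. Takahashi. M/M/3/3 and M/M/4/4 retrial queues. *J. Ind. Manag. Optim.* 5, 2009.

[PSS22] G. Pang, A. Sarantsev, Y. Suhov. Birth and death processes in interactive random environments. arXiv:2203.10411.

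[RL86] V. Ramaswami, G. Latouche. A general class of Markov processes with explicit matrix-geometric solutions. *OR Spektrum* 8, 1986.

[Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[Sin85] M. F. Singer. Solving homogeneous linear differential equations in terms of second order linear differential equations. *Amer. J. Math.* 107, 1985.

[vdPS97] M. van der Put, M. F. Singer. *Galois Theory of Difference Equations*. Lecture Notes in Mathematics 1666, Springer, 1997.
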